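\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\numberwithin{table}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Existence and norm of solutions of Procrustes problems\\ with a numerical range constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two $n\times m$ matrices $X,B$ and a closed convex set $\Omega\subseteq\C$, the numerical range Procrustes (NRP) problem asks for a matrix $A$ with numerical range in $\Omega$ that minimizes $\|AX-B\|_F$. A ray gives the positive semidefinite Procrustes problem, which may have no solution. A half-plane gives the non-symmetric positive semidefinite Procrustes problem, for which Gillis and Sicilia (2024) proved that the infimum is always attained and that the minimum-norm solution has low rank. In this paper, we determine all the sets $\Omega$ for which the infimum is always attained. They are (1) the bounded sets, (2) the sets that contain a line, and (3) the remaining sets whose profile, a one-variable form of the support function, is operator convex and not affine. The third class includes the regions bounded by a parabola or by a branch of a hyperbola. The answer is exact for each rank: if $\Omega$ is unbounded and contains no line, and $r\geq2$, then the infimum is attained for all complex data with $\rank(X)\leq r$ if and only if the profile is matrix convex of order $r$ and not affine. We also show that the minimum-norm solution differs from a multiple of the identity by a matrix of rank at most $2\rank(X)$, and that the worst-case norm of a smallest solution is independent of the dimensions in the second class but exponential in $\rank(X)$ in the third.
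\end{abstract}

\noindent\textbf{Keywords.} Procrustes problem, numerical range, matrix convex functions, minimum-norm solutions.

\section{Introduction}

Let the columns of $X$ be inputs of an unknown linear map, and let the columns of $B$ be the measured outputs. A Procrustes problem estimates the map by minimizing $\|AX-B\|_F$ over a class of matrices that encodes what is known about it. We refer to \cite{FT} for many such classes, and to \cite{Bierly} for recent work on normal matrices.

Two classes defined by semidefiniteness are used to estimate compliance matrices \cite{Krislock}. The positive semidefinite Procrustes (PSDP) problem requires $A\succeq0$, and the non-symmetric positive semidefinite Procrustes (NSPSDP) problem requires $A+A^*\succeq0$. Both are conditions on the numerical range
\[
 W(A):=\{u^*Au : u\in\C^n,\ \|u\|=1\}.
\]
The first says that $W(A)$ lies in the ray $[0,\infty)$, and the second that it lies in the half-plane $\{\re z\geq0\}$.

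In this paper $\Omega\subseteq\C$ is an arbitrary non-empty closed convex set. Given $X,B\in\C^{n\times m}$, the numerical range Procrustes (NRP) problem is
\begin{equation}\tag{\ensuremath{\mathcal{WP}}}\label{prob}
 \inf_{A\in\W_\Omega^n}\|AX-B\|_F^2,\qquad\text{where}\quad \W_\Omega^n:=\{A\in\C^{n\times n}:W(A)\subseteq\Omega\}.
\end{equation}
The constraint is convex. It places the eigenvalues of $A$ in $\Omega$, and gives the bound $\|(zI-A)^{-1}\|_2\leq1/\mathrm{dist}(z,\Omega)$ in the spectral norm. However, when $\Omega$ is unbounded and $\rank(X)<n$, the problem need not have a solution.

\subsection{Contributions and outline of the paper}

Gillis and Sharma \cite{GSh} reduced the PSDP problem to a problem of size $r=\rank(X)$, and described the data for which its infimum is not attained. Baghel et al.\ \cite{BGS} carried the reduction over to the NSPSDP problem. Gillis and Sicilia \cite{GSi} corrected the last step of \cite{BGS} and proved that the infimum of the NSPSDP problem is always attained, with a unique minimum-norm solution of low rank. Theirs is the closest earlier result. Attainment amounts to the closedness of a linear image of a convex set, for which general criteria are given in \cite[Section 9]{Rock} and, for cones, in \cite{Pataki}. The sets $\W^n_\Omega$ are known as maximal matrix convex sets \cite{PSS}, and extensions of operators with numerical range in a sector or a strip are studied in \cite{Corso}. To our knowledge, it was not known which sets $\Omega$ behave like the half-plane and which behave like the ray.

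We answer this question for every closed convex set and every rank (Theorems~\ref{thm:main} and~\ref{thm:rankone}). The construction of \cite{GSi} works when $\Omega$ contains a line. For an unbounded set without lines, attainment turns out to be governed by matrix convexity of the support function. The sets for which the infimum is always attained are the same for real data, if $\Omega$ is symmetric about the real axis (Theorem~\ref{thm:real}). We then extend the low-rank property of the minimum-norm solution to every $\Omega$ (Theorem~\ref{thm:rank}), and we determine how large the solutions can be forced to be (Theorem~\ref{thm:norm}).

Section~\ref{sec:overview} recalls the semidefinite cases and collects the tools. Section~\ref{sec:main} contains the characterization and its proof. Section~\ref{sec:norm} deals with minimum-norm solutions, and Section~\ref{sec:ex} with examples.

\section{An overview of Procrustes problems with numerical range constraints}\label{sec:overview}

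We write $A=H_A+iS_A$ with $H_A$ and $S_A$ Hermitian, and $z=x+iy$ for points of $\C$. The sets $\W_\Omega^n$ are closed and convex. Membership is preserved by unitary similarities, by direct sums, and by taking principal submatrices.

Throughout, we use the SVD
\[
 X=U\Sigma V^*=\begin{pmatrix}U_1&U_2\end{pmatrix}\begin{pmatrix}\Sigma_1&0\\0&0\end{pmatrix}\begin{pmatrix}V_1&V_2\end{pmatrix}^*,
\]
where $\Sigma_1$ is invertible of size $r=\rank(X)$. We leave aside the trivial case $X=0$. Let
\begin{equation}\label{eq:red}
 \hat A_{11}:=\argmin_{A_{11}\in\W_\Omega^r}\|A_{11}\Sigma_1-U_1^*BV_1\|_F^2,\qquad Z:=U_2^*BV_1\Sigma_1^{-1}.
\end{equation}
The minimizer exists and is unique by strong convexity.

\subsection{The PSDP and NSPSDP problems}

In this notation, the known results read as follows.

\begin{thm}\label{thm:known}
Let $X$ and $B$ be real.
\begin{enumerate}
 \item \cite{GSh} For $\Omega=[0,\infty)$, the infimum is attained if and only if $\ker(\hat A_{11})\subseteq\ker(Z)$.
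 \item \cite[Theorems 3.1 and 3.4]{GSi} For $\Omega=\{x\geq0\}$, the infimum is always attained. There is a unique solution of minimum Frobenius norm. Its symmetric part has the same rank as that of $\hat A_{11}$, and its skew-symmetric part has rank at most $2r$.
\end{enumerate}
\end{thm}

The reduction behind these results \cite{GSh,BGS,GSi} applies to every unbounded set. We call $A_{11}\in\W_\Omega^r$ \emph{extendable} if, for every $k\geq1$ and every $A_{21}\in\C^{k\times r}$, some matrix of $\W_\Omega^{r+k}$ has first block column $\binom{A_{11}}{A_{21}}$.

\begin{lem}\label{lem:red}
Let $\Omega$ be unbounded. The infimum of \eqref{prob} equals $\|\hat A_{11}\Sigma_1-U_1^*BV_1\|_F^2+\|BV_2\|_F^2$, and $A\in\W_\Omega^n$ attains it if and only if $U^*AU$ has first block column $\binom{\hat A_{11}}{Z}$. Hence the infimum is attained for all data with $\rank(X)=r$ if and only if every matrix of $\W_\Omega^r$ is extendable.
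\end{lem}
\begin{proof}
If $A_{11}$ and $A_{21}$ form the first block column of $U^*AU$, then
\[
 \|AX-B\|_F^2=\|A_{11}\Sigma_1-U_1^*BV_1\|_F^2+\|(A_{21}-Z)\Sigma_1\|_F^2+\|BV_2\|_F^2 .
\]
So the stated value is a lower bound, with equality exactly when $A_{11}=\hat A_{11}$ and $A_{21}=Z$. Since $\Omega$ is unbounded, there is $d$ with $|d|=1$ and $\Omega+d\,[0,\infty)\subseteq\Omega$. For $\omega\in\Omega$ and $\varepsilon>0$, the matrix
\[
 \begin{pmatrix}\hat A_{11}&0\\0&\omega I\end{pmatrix}+d\begin{pmatrix}\varepsilon I&dZ^*\\ \bar dZ&\varepsilon^{-1}ZZ^*\end{pmatrix}
\]
belongs to $\W_\Omega^n$, because the last block matrix is positive semidefinite. Letting $\varepsilon\to0$ shows that the lower bound is the infimum. For the ``only if'' part of the last claim, take $X=\binom{I_r}{0}$ and $B=\binom{A_{11}}{A_{21}}$, for which the infimum is $0$.
\end{proof}

\subsection{The profile of an unbounded set}

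Suppose that $\Omega$ is unbounded and \emph{line-free}, that is, it contains no line. Its recession cone is then a closed sector of half-angle $\alpha\in[0,\pi/2)$, which is a ray if $\alpha=0$. Multiplying $\Omega$, $A$ and $B$ by a number of modulus one does not change the problem. We therefore always assume that the positive real axis bisects this sector. Let $\tau:=\cot\alpha\in(0,\infty]$ and $J:=(-\tau,\tau)$, with the convention $1/\infty=0$. The \emph{profile} of $\Omega$ is the convex function
\[
 \varphi(t):=\max_{x+iy\in\Omega}\,(ty-x),\qquad t\in J .
\]
The maximum exists because $ty-x$ is negative on all non-zero recession directions.

The set $\Omega$ has the form $\{x\geq f(y)\}$ for a closed proper convex function $f$. The conjugate of $f$ equals $\varphi$ on $J$, and $+\infty$ for $|t|>\tau$. Biconjugation \cite[Theorem 12.2 and Corollary 12.2.2]{Rock} gives
\begin{equation}\label{eq:Omega}
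 \Omega=\{x+iy : x-ty+\varphi(t)\geq0\ \text{ for all }t\in J\}.
\end{equation}
Conversely, a finite convex function on $J$ is the supremum of its affine minorants, so it is the profile of the set that it defines through \eqref{eq:Omega}. It follows from \eqref{eq:Omega} that
\begin{equation}\label{eq:F}
 A\in\W_\Omega^n\quad\Longleftrightarrow\quad F_A(t):=H_A-tS_A+\varphi(t)I\succeq0\ \text{ for all }t\in J .
\end{equation}

\subsection{Matrix convex functions and factorization}

A function $\varphi:J\to\R$ is \emph{$r$-convex}, or matrix convex of order $r$, if
\[
 \varphi(\theta T_1+(1-\theta)T_2)\preceq\theta\varphi(T_1)+(1-\theta)\varphi(T_2)
\]
for all $\theta\in[0,1]$ and all Hermitian $r\times r$ matrices $T_1,T_2$ with spectra in $J$. This condition becomes stronger as $r$ grows, and $\varphi$ is \emph{operator convex} if it holds for every $r$. We denote second divided differences by $\varphi[\cdot,\cdot,\cdot]$.

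We will use three known results. The first is due to Kraus \cite{Kraus} when $t$ is one of the $t_j$, and to Hein\"avaara \cite{Hei1} in general.

\begin{lem}\cite[Theorem 5.3]{Hei2}\label{lem:Kraus}
If $\varphi$ is $\max(r,2)$-convex, then $\varphi\in C^2(J)$ and
\[
 K(t):=\big(\varphi[t,t_j,t_k]\big)_{j,k=1}^r\succeq0\qquad\text{for all }t,t_1,\dots,t_r\in J .
\]
\end{lem}

\begin{lem}\cite[Section V.4]{Bhatia}\label{lem:int}
If $\varphi$ is operator convex on $J$ and not affine, then there are $a,b\in\R$ and a finite positive measure $\mu\neq0$ on $[-1/\tau,1/\tau]$ such that
\[
 \varphi(t)=a+bt+\int\frac{t^2}{1-\lambda t}\,d\mu(\lambda).
\]
\end{lem}

The cited statement is for $\tau=1$, and any finite $\tau$ follows by scaling. For $\tau=\infty$, applying it on arbitrarily long intervals shows that $\varphi$ is a quadratic polynomial. We write $|\mu|$ for the total mass of $\mu$.

\begin{lem}\cite[Chapter 12]{GLR}\label{lem:FR}
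Let $Q(t)$ be a quadratic $r\times r$ matrix polynomial with positive definite leading coefficient and $Q(t)\succeq0$ on $\R$. Then $Q(t)=L(t)^*L(t)$ on $\R$, where $L(t)=L_0-tL_1$ is $r\times r$ and $L(\zeta)$ is invertible for $\im\zeta<0$.
\end{lem}

We also need three facts about positive semidefinite $r\times r$ matrices $K,G$ and their entrywise product $K\circ G$ \cite[Sections 7.5 and 7.8]{HJ}: $K\circ G\succeq0$ (Schur), $\det(K\circ G)\geq\det(G)\prod_jK_{jj}$ (Oppenheim), and $G\mapsto\det(G)^{1/r}$ is concave (Minkowski).

\section{A characterization of attainment for the NRP problem}\label{sec:main}

We can now state our main result.

\begin{thm}\label{thm:main}
Let $\Omega\subseteq\C$ be non-empty, closed and convex.
\begin{enumerate}
 \item If $\Omega$ is bounded or contains a line, the infimum of \eqref{prob} is always attained.
 \item Otherwise, let $\varphi$ be the profile of $\Omega$ and let $r\geq2$. The infimum of \eqref{prob} is attained for all $n,m$ and all $X,B\in\C^{n\times m}$ with $\rank(X)\leq r$ if and only if
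 \begin{center}
  $\varphi$ is $r$-convex and not affine.
 \end{center}
 In particular, it is always attained if and only if $\varphi$ is operator convex and not affine.
\end{enumerate}
\end{thm}

\begin{rem}
For a fixed $X$ and any norm, $\inf_A\|AX-B\|$ is attained for all $B$ if and only if $\{AX:A\in\W_\Omega^n\}$ is closed. Hence Theorem~\ref{thm:main} holds for every norm of the residual.
\end{rem}

The proof is given at the end of Section~\ref{sec:suff}. Until then, $\Omega$ is unbounded and line-free.

\subsection{Attainment implies matrix convexity}

Let $A\in\W_\Omega^r$. We call $(\nu,u)\in\C\times\C^r$, with $|\nu|=\|u\|=1$, a \emph{contact pair} of $A$ if
\[
 \re\big(\nu(z-u^*Au)\big)\geq0\qquad\text{for all }z\in\Omega .
\]
It records a point where $W(A)$ touches a supporting line of $\Omega$. Since $\Omega+[0,\infty)\subseteq\Omega$, we have $\re\nu\geq0$. The key observation is that, for an extendable matrix, all these vectors $u$ are eigenvectors of a single matrix.

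\begin{lem}\label{lem:contact}
If $A\in\W_\Omega^r$ is extendable, there is $M\in\C^{r\times r}$ such that $Mu=-\nu^2u$ for every contact pair $(\nu,u)$ of $A$.
\end{lem}
\begin{proof}
Choose $\tilde A=\left(\begin{smallmatrix}A&M^*\\ I&A_{22}\end{smallmatrix}\right)\in\W_\Omega^{2r}$. For a contact pair $(\nu,u)$, the matrix
\[
 \nu\tilde A+\bar\nu\tilde A^*-2\re(\nu u^*Au)I
\]
is positive semidefinite, and its quadratic form vanishes at $\binom u0$. Hence it annihilates this vector. The second block row gives $\nu u+\bar\nu Mu=0$.
\end{proof}

The next lemma is the usual multiplier rule of semi-infinite programming, proved in the form that we need.

\begin{lem}\label{lem:mult}
Suppose that $\Omega$ has an interior point and that $A$ minimizes a real-linear functional $\Lambda$ over $\W_\Omega^r$. Then there are finitely many contact pairs $(\nu_k,u_k)$ of $A$ and numbers $c_k>0$ such that $\Lambda(E)=\sum_kc_k\re(\nu_ku_k^*Eu_k)$ for all $E\in\C^{r\times r}$.
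\end{lem}
\begin{proof}
The contact pairs form a compact set. If $\omega$ is interior to $\Omega$, the associated functionals $E\mapsto\re(\nu u^*Eu)$ are all positive at $E_0:=\omega I-A$. So their convex hull is compact and does not contain $0$, and the convex cone that they generate is closed.

Suppose that $\Lambda$ is not in this cone. By separation, there is $E$ with $\Lambda(E)<0$ and $\re(\nu u^*Eu)\geq0$ for all contact pairs. Adding a small positive multiple of $E_0$, we make the latter inequalities strict. By minimality, $A+E/k\notin\W_\Omega^r$ for every integer $k\geq1$. Thus there are $\nu_k,u_k$ with $|\nu_k|=\|u_k\|=1$ and
\[
 \re\big(\nu_k(z-u_k^*(A+E/k)u_k)\big)>0\qquad\text{for all }z\in\Omega .
\]
The choice $z=u_k^*Au_k$ gives $\re(\nu_ku_k^*Eu_k)<0$. A limit point of $(\nu_k,u_k)$ is then a contact pair with $\re(\nu u^*Eu)\leq0$, a contradiction.
\end{proof}

\begin{lem}\label{lem:nec}
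Let $r\geq1$. If every matrix of $\W_\Omega^r$ is extendable, then $\Omega$ has an interior point, and $\varphi$ is $r$-convex and not affine.
\end{lem}
\begin{proof}
Note that $\re((1+it)z)=x-ty$. If $\varphi(t)=ty_0-x_0$, then $A=(x_0+iy_0)I$ lies in $\W_\Omega^r$, and $\big(\frac{1+it}{|1+it|},u\big)$ is a contact pair for every $t\in J$ and every unit vector $u$. This contradicts Lemma~\ref{lem:contact}, so $\varphi$ is not affine. In particular $\Omega$ is not a ray, and hence it has an interior point.

Fix an invertible $C\in\C^{r\times r}$. For a Hermitian $r\times r$ matrix $T$ with spectrum in $J$, let
\[
 \Lambda_T(A):=\trace(CC^*H_A)-\trace(CTC^*S_A).
\]
We claim that
\begin{equation}\label{eq:var}
 \trace\big(C\varphi(T)C^*\big)=\max_{A\in\W_\Omega^r}\big(-\Lambda_T(A)\big).
\end{equation}
The right-hand side is a maximum of affine functions of $T$, so it is convex in $T$. Since $C^*C$ is an arbitrary positive definite matrix, \eqref{eq:var} implies that $\varphi$ is $r$-convex.

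Let $v_j$ be orthonormal eigenvectors of $T$, with eigenvalues $s_j$. For $A\in\W_\Omega^r$,
\begin{equation}\label{eq:weak}
 \Lambda_T(A)+\trace\big(C\varphi(T)C^*\big)=\sum_{j=1}^r(Cv_j)^*F_A(s_j)(Cv_j)\geq0 .
\end{equation}
It remains to find $A$ for which equality holds. For small $\delta>0$, the spectrum of $T/(1-\delta)$ lies in $J$, and
\[
 \Lambda_T(A)=(1-\delta)\Lambda_{T/(1-\delta)}(A)+\delta\trace(CC^*H_A).
\]
The first term is bounded below on $\W_\Omega^r$ by \eqref{eq:weak}, and $H_A\succeq-\varphi(0)I$. Hence $H_A$ is bounded on each sublevel set of $\Lambda_T$ in $\W_\Omega^r$. So is $S_A$, because $F_A(\pm t_0)\succeq0$ for a fixed $t_0\in(0,\tau)$. Thus $\Lambda_T$ has a minimizer $A$.

Apply Lemma~\ref{lem:mult}, and write $\nu_k=a_k+ib_k$ and $w_k=\sqrt{c_k}\,C^{-1}u_k$. Comparing the terms in $H_E$ and in $S_E$ gives
\begin{equation}\label{eq:moments}
 I=\sum_ka_kw_kw_k^*,\qquad T=\sum_kb_kw_kw_k^*,\qquad a_k\geq0 .
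\end{equation}
With $M$ as in Lemma~\ref{lem:contact}, the matrix $M':=C^{-1}MC$ satisfies $M'w_k=-\nu_k^2w_k$. We have $-\nu_k^2=1$ exactly when $a_k=0$. By \eqref{eq:moments}, the vectors $w_k$ with $a_k>0$ span $\C^r$. Therefore $1$ is not an eigenvalue of $M'$, and $a_k>0$ for all $k$.

Let $t_k:=b_k/a_k$ and $T':=i(I+M')(I-M')^{-1}$. Then $T'w_k=t_kw_k$. Multiplying the first identity in \eqref{eq:moments} by $T'$ on the left gives $T'=T$. So each $t_k$ is an eigenvalue of $T$ and lies in $J$. Multiplying the same identity by $\varphi(T)$ gives $\varphi(T)=\sum_ka_k\varphi(t_k)w_kw_k^*$. Finally, since $\nu_k=a_k(1+it_k)$, the contact condition says that $u_k^*(H_A-t_kS_A)u_k=-\varphi(t_k)$. Hence
\[
 -\Lambda_T(A)=\sum_kc_ka_k\varphi(t_k)=\sum_ka_k\varphi(t_k)\|Cw_k\|^2=\trace\big(C\varphi(T)C^*\big),
\]
which proves \eqref{eq:var}.
\end{proof}

\subsection{Matrix convexity implies attainment}\label{sec:suff}

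In the three lemmas below, $r\geq1$ and $\varphi$ is $\max(r,2)$-convex. We first construct matrices that touch the boundary of $\Omega$ along a prescribed basis.

Let $P=(p_1\ \cdots\ p_r)$ be invertible, let $G=P^*P$, and let $D=\diag(t_1,\dots,t_r)$ with $t_j\in J$. Let $\ell_{jk}$ be the affine function that interpolates $\varphi$ at $t_j$ and $t_k$, which is the tangent if $t_j=t_k$. Newton's formula gives
\begin{equation}\label{eq:Newton}
 \big(\varphi(t)-\ell_{jk}(t)\big)_{j,k}=(tI-D)K(t)(tI-D).
\end{equation}
The \emph{tangent matrix} associated with $(P,D)$ is the matrix $A$ defined by the identity of Hermitian pencils $P^*(H_A-tS_A)P=-(\ell_{jk}(t))_{j,k}\circ G$. It satisfies
\begin{equation}\label{eq:tangent}
 P^*F_A(t)P=(tI-D)\,(K(t)\circ G)\,(tI-D).
\end{equation}
Hence $A\in\W_\Omega^r$ by Lemma~\ref{lem:Kraus}, and $p_j^*F_A(t_j)p_j=0$ for all $j$.

Let $\mathcal D\subseteq\W_\Omega^r$ be the set of all matrices
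\begin{equation}\label{eq:D}
 \sum_k\theta_kA_k+E,
\end{equation}
where the sum is a finite convex combination of tangent matrices, and $H_E-tS_E\succeq0$ for all $t\in J$.

\begin{lem}\label{lem:dense}
The set $\mathcal D$ is dense in $\W_\Omega^r$.
\end{lem}
\begin{proof}
The set $\mathcal D$ is convex. If it is not dense, there are $A_0\in\W_\Omega^r$ and a functional $\Lambda(A)=\trace(\Gamma_0H_A)-\trace(\Gamma_1S_A)$, with $\Gamma_0,\Gamma_1$ Hermitian, such that
\begin{equation}\label{eq:sep}
 \Lambda(A_0)<\inf_{\mathcal D}\Lambda .
\end{equation}
In \eqref{eq:D} we may take $E=(1\pm i/\tau)vv^*$ for any vector $v$. Since $\Lambda$ is bounded below on $\mathcal D$, this gives $\Gamma_0\pm\Gamma_1/\tau\succeq0$. As $\trace(H_A)\geq-r\varphi(0)$ on $\W_\Omega^r$, we can add a small positive multiple of $I$ to $\Gamma_0$ and keep \eqref{eq:sep}. Then $\Gamma_0\succ0$ and $\Gamma_0\pm\Gamma_1/\tau\succ0$. Simultaneous diagonalization yields $\Gamma_0=PP^*$ and $\Gamma_1=PDP^*$, with $P$ invertible and $D=\diag(t_1,\dots,t_r)$, $t_j\in J$. Therefore
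\[
 \Lambda(A)=\sum_jp_j^*F_A(t_j)p_j-\sum_j\varphi(t_j)\|p_j\|^2 .
\]
The tangent matrix associated with $(P,D)$ minimizes this expression over $\W_\Omega^r$, which contradicts \eqref{eq:sep}.
\end{proof}

\begin{rem}
For operator convex $\varphi$, the trace in \eqref{eq:var} has the form of Matsumoto's maximal $f$-divergence, and the simultaneous diagonalization above corresponds to his optimal reverse test \cite{Mat}. The next lemma replaces a numerical range condition by a factorization, as Ando's theorem does for the disc \cite{Ando}.
\end{rem}

\begin{lem}\label{lem:pencil}
Let $\varphi$ be operator convex and not affine, and let $\gamma:=|\mu|/8$, with $\mu$ as in Lemma~\ref{lem:int}. For every $A\in\W_\Omega^r$, there is an $r\times r$ pencil $L(t)=L_0-tL_1$ such that
\begin{equation}\label{eq:pencil}
 L(t)^*L(t)\preceq F_A(t)\ \text{ for all }t\in J,\qquad|\det L(-i)|^2\geq\gamma^r .
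\end{equation}
Any such pencil satisfies $(\|L_0\|_2+\|L_1\|_2)^2\leq c_0(1+\|A\|_2)$, where $c_0$ depends only on $\Omega$.
\end{lem}
\begin{proof}
The last claim follows from the first inequality of \eqref{eq:pencil} at two fixed points of $J$. By compactness, the matrices $A$ that admit such a pencil therefore form a closed set. By Lemma~\ref{lem:dense}, it is enough to treat $A\in\mathcal D$.

Let first $A$ be a tangent matrix. Lemma~\ref{lem:int} gives
\[
 K(t)_{jk}=\int\frac{d\mu(\lambda)}{(1-\lambda t)(1-\lambda t_j)(1-\lambda t_k)} .
\]
Each of the three factors in the denominator lies in $(0,2)$. Hence $K(t)\succeq\frac12K(0)$ on $J$, and $K(0)_{jj}\geq2\gamma$. Set
\[
 L(t):=\big(\tfrac12K(0)\circ G\big)^{1/2}(tI-D)P^{-1}.
\]
Then $L(t)^*L(t)\preceq F_A(t)$ by \eqref{eq:tangent} and Schur's theorem. By Oppenheim's inequality, the leading coefficient of $L$ is invertible and
\[
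 |\det L(-i)|^2=\frac{\det(\frac12K(0)\circ G)}{\det G}\prod_j(1+t_j^2)\geq\gamma^r .
\]

Let now $A$ be as in \eqref{eq:D}, and let $L^{(k)}$ be the pencil just constructed for $A_k$. The polynomial $Q(t):=\sum_k\theta_kL^{(k)}(t)^*L^{(k)}(t)$ satisfies $Q(t)\preceq F_A(t)$ on $J$. Factor it as $L(t)^*L(t)$ by Lemma~\ref{lem:FR}. Let $\Theta(\zeta)$ be the block column with blocks $\sqrt{\theta_k}\,L^{(k)}(\zeta)L(\zeta)^{-1}$. This rational function has no poles in $\im\zeta<0$. Its columns are orthonormal at all but finitely many real points, so it has no poles on $\R\cup\{\infty\}$ either. The maximum principle gives $\|\Theta(-i)\|_2\leq1$, that is,
\[
 L(-i)^*L(-i)\succeq\sum_k\theta_kL^{(k)}(-i)^*L^{(k)}(-i).
\]
Minkowski's inequality now yields $|\det L(-i)|^{2/r}\geq\sum_k\theta_k\gamma=\gamma$.
\end{proof}

To pass from operator convex to $r$-convex profiles, we show that each $r\times r$ matrix has its numerical range in a subset of $\Omega$ with an operator convex profile. This is in the spirit of Loewner's interpolation of matrix monotone functions by Pick functions; see \cite{Don}.

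\begin{lem}\label{lem:minorant}
Suppose that $\varphi$ is not affine. For every $A\in\W_\Omega^r$, there is an operator convex, non-affine function $\psi$ on $J$ such that
\begin{equation}\label{eq:minorant}
 \psi(t)\leq\varphi(t)\quad\text{and}\quad H_A-tS_A+\psi(t)I\succeq0\qquad\text{for all }t\in J .
\end{equation}
\end{lem}
\begin{proof}
We first find an operator convex $\psi$, possibly affine, that satisfies \eqref{eq:minorant}. For a tangent matrix, let
\[
 \psi(t):=\sup\Big\{\sum_{j,k}\bar\xi_j\xi_k\,\ell_{jk}(t):\xi\in\C^r,\ \sum_j\xi_j=1\Big\}.
\]
The matrix \eqref{eq:Newton} is positive semidefinite, so $\psi\leq\varphi$. By homogeneity and continuity,
\[
 \sum_{j,k}\bar\xi_j\xi_k\,\ell_{jk}(t)\leq\psi(t)\Big|\sum_j\xi_j\Big|^2\qquad\text{for all }\xi\in\C^r .
\]
Thus $(\psi(t)-\ell_{jk}(t))_{j,k}\succeq0$, and its entrywise product with $G$ gives the second inequality of \eqref{eq:minorant}. Moreover, for every $\eta\in\C$, the supremum of the left-hand side subject to $\sum_j\xi_j=\eta$ is $\psi(t)|\eta|^2$. Let $T$ be Hermitian, of any size, with spectrum in $J$. Working coordinate by coordinate in an orthonormal eigenbasis of $T$, we obtain for every vector $v$
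\[
 v^*\psi(T)v=\sup\Big\{\sum_{j,k}v_j^*\,\ell_{jk}(T)\,v_k : v_1+\dots+v_r=v\Big\}.
\]
This is a supremum of affine functions of $T$. Hence $\psi$ is operator convex.

For a matrix of the form \eqref{eq:D}, we take the corresponding convex combination of these functions. A general $A$ is a limit of matrices $A^{(k)}\in\mathcal D$, by Lemma~\ref{lem:dense}. Their functions $\psi_k$ are convex and satisfy $-(1+|t|)\|A^{(k)}\|_2\leq\psi_k(t)\leq\varphi(t)$. A subsequence therefore converges pointwise on $J$ \cite[Theorem 10.9]{Rock}. Its limit $\psi$ is operator convex and satisfies \eqref{eq:minorant}.

Suppose that this $\psi$ is affine. It is enough to find a non-affine operator convex function between $\psi$ and $\varphi$. By \eqref{eq:Omega}, the affine minorants of $\varphi$ are the functions $ty-x$ with $x+iy\in\Omega$. Applying the first part of the proof to $2\times2$ diagonal matrices, we see that for any two affine minorants $\ell,\ell'$ there is an operator convex function between $\max(\ell,\ell')$ and $\varphi$.

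Take two different tangents $\ell_1,\ell_2$ of $\varphi$. As $\varphi$ is differentiable, the only affine function between $\ell_j$ and $\varphi$ is $\ell_j$. If the function obtained from the pair $(\psi,\ell_1)$ is not affine, we are done. Otherwise it equals $\ell_1$, so $\psi\leq\ell_1$. The function obtained from $(\ell_1,\ell_2)$ then lies above $\psi$, and it is not affine.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
1. If $\Omega$ is bounded, then $\W_\Omega^n$ is compact. If $\Omega$ contains a line, we may assume that the line is vertical, so that membership in $\Omega$ depends only on the real part. Following \cite{GSi}, take $\omega\in\Omega$ and
\begin{equation}\label{eq:line}
 A=U\begin{pmatrix}\hat A_{11}&-Z^*\\ Z&\omega I\end{pmatrix}U^* .
\end{equation}
The middle factor has the same Hermitian part as $\hat A_{11}\oplus\omega I$. Hence $A\in\W_\Omega^n$, and $A$ is a solution by Lemma~\ref{lem:red}.

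2. Necessity follows from Lemmas~\ref{lem:red} and~\ref{lem:nec}. For sufficiency, suppose first that $\varphi$ is operator convex and not affine. Let $L$ be the pencil of Lemma~\ref{lem:pencil} for $\hat A_{11}$, let $\omega\in\Omega$, and set
\begin{equation}\label{eq:sol}
 Y:=ZL(-i)^{-1},\qquad \tilde A:=\begin{pmatrix}\hat A_{11}&(YL(i))^*\\ Z&\omega I+YY^*\end{pmatrix}.
\end{equation}
Since $Z=Y(L_0+iL_1)$ and $YL(i)=Y(L_0-iL_1)$, the $(2,1)$ blocks of $H_{\tilde A}$ and $S_{\tilde A}$ are $YL_0$ and $YL_1$. For $t\in J$ we get
\[
 F_{\tilde A}(t)=\begin{pmatrix}F_{\hat A_{11}}(t)&L(t)^*Y^*\\ YL(t)&YY^*+F_\omega(t)I\end{pmatrix}\succeq\begin{pmatrix}L(t)^*\\ Y\end{pmatrix}\begin{pmatrix}L(t)&Y^*\end{pmatrix}\succeq0 .
\]
So $U\tilde AU^*$ is a solution. By Lemma~\ref{lem:red}, every matrix with numerical range in $\Omega$ is extendable.

Suppose now that $\varphi$ is only $r$-convex and not affine, and that $\rank(X)\leq r$. Lemma~\ref{lem:minorant}, applied to $\hat A_{11}$, gives a function $\psi$. Through \eqref{eq:Omega} it defines a set $\Omega'$ with profile $\psi$ and $W(\hat A_{11})\subseteq\Omega'\subseteq\Omega$. By the previous case, $\hat A_{11}$ is extendable for $\Omega'$, and hence for $\Omega$.
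\end{proof}

\subsection{Rank-one data and real data}

For rank one, the condition is geometric.

\begin{thm}\label{thm:rankone}
Let $\Omega$ be unbounded and line-free. The infimum of \eqref{prob} is attained for all data with $\rank(X)=1$ if and only if $\Omega$ is a union of closed discs of positive radii and is not contained in a strip.
\end{thm}
\begin{proof}
With our normalization, $\Omega$ is contained in a strip if and only if $y$ is bounded on $\Omega$.

Suppose that every $\omega\in\Omega=\W_\Omega^1$ is extendable. Take $A\in\W_\Omega^2$ with first column $\binom\omega s$, where $s>0$. If $A$ is not normal, $W(A)$ is a non-degenerate elliptical disc that contains $\omega$. If $A$ is normal, $W(A)$ is a segment with $\omega$ in its relative interior, because $\binom10$ is not an eigenvector. This segment is a side of a triangle in $\Omega$, since $\Omega$ has an interior point by Lemma~\ref{lem:nec}. In both cases $\omega$ lies in a disc contained in $\Omega$. Next, let $\omega$ minimize $x$ over $\Omega$. Then $H_A-(\re\omega)I\succeq0$ has a zero $(1,1)$ entry, so $H_A$ is diagonal and $\|S_A\|_2\geq s$. As $s$ is arbitrary, $y$ is unbounded on $\Omega$.

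Conversely, let $\omega\in\Omega$ and $Z\in\C^k$. Passing to a smaller disc if necessary, write $\omega=c+\rho e^{i\theta}$, where the disc with centre $c$ and radius $\rho>0$ lies in $\Omega$. Then $F_c(t)\geq\rho|1+it|$, so
\[
 F_\omega(t)\geq\rho\big(|1+it|+\re((1+it)e^{i\theta})\big).
\]
Let $g(t):=\sin\theta+t\cos\theta$, which equals $\im((1+it)e^{i\theta})$ for real $t$. It follows that $\rho\,g(t)^2\leq2|1+it|F_\omega(t)$ on $J$. Also $|g(-i)|=1$. Since $y$ is unbounded on $\Omega$ and $\Omega+[0,\infty)\subseteq\Omega$, the set $\Omega$ contains arbitrarily large discs. Let $d$ be the centre of one with radius larger than $2\|Z\|^2/\rho$. Then $F_\omega(t)F_d(t)\geq\|Z\|^2g(t)^2$ on $J$. Define $A$ by its diagonal blocks $\omega$ and $dI$, and by requiring that $H_A-tS_A$ have $(2,1)$ block $Zg(t)/g(-i)$. Then $F_A(t)\succeq0$ on $J$, and the first column of $A$ is $\binom\omega Z$.
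\end{proof}

The papers \cite{GSh,BGS,GSi} work with real matrices, whose numerical ranges are symmetric about the real axis. By the \emph{real problem} we mean \eqref{prob} with $X$, $B$ and $A$ real.

\begin{thm}\label{thm:real}
Let $\Omega$ be symmetric about the real axis. The infimum of the real problem is always attained if and only if $\Omega$ is bounded, or contains a line, or has an operator convex and non-affine profile.
\end{thm}
\begin{proof}
Let $X,B$ be real and $A\in\W_\Omega^n$. Then $\bar A\in\W_\Omega^n$, and $\bar A$ has the same objective value. By convexity, the real matrix $(A+\bar A)/2$ is feasible and no worse. So sufficiency follows from Theorem~\ref{thm:main}.

If the condition fails, Theorem~\ref{thm:main} and the proof of Lemma~\ref{lem:red} give complex data $X,B$ whose infimum is $0$ and is not attained. For $M=M_1+iM_2\in\C^{p\times q}$ with $M_1,M_2$ real, let
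\[
 M_\R:=\begin{pmatrix}M_1&-M_2\\ M_2&M_1\end{pmatrix}=\Phi_p(M\oplus\bar M)\Phi_q^*,\qquad\Phi_p:=\frac1{\sqrt2}\begin{pmatrix}I_p&I_p\\-iI_p&iI_p\end{pmatrix}.
\]
The matrices $A_\R$ with $A\in\W_\Omega^n$ show that the real problem with data $X_\R,B_\R$ has infimum $0$. If $A'$ attained it, the leading $n\times n$ block $A$ of $\Phi_n^*A'\Phi_n$ would lie in $\W_\Omega^n$ and satisfy $AX=B$. This is impossible.
\end{proof}

The last construction doubles the rank. We do not claim that the threshold in Theorem~\ref{thm:main} is exact for real data of a fixed rank.

\section{Minimum-norm solutions of the NRP problem}\label{sec:norm}

Let $\omega_0$ be the point of $\Omega$ closest to the origin.

\subsection{Low-rank properties}

\begin{thm}\label{thm:rank}
Let $\Omega$ be any non-empty closed convex set, and suppose that the infimum of \eqref{prob} is attained. Then there is a unique solution $A_\star$ of minimum Frobenius norm. The matrix $A_\star-\omega_0I$, its Hermitian part and its skew-Hermitian part all have rank at most
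\[
 r+\rank(Z)\leq2r .
\]
If $X,B$ are real and $\Omega$ is symmetric about the real axis, then $A_\star$ is real.
\end{thm}
\begin{proof}
The solutions form a non-empty closed convex set, so $A_\star$ exists and is unique. In the real case, uniqueness gives $A_\star=\bar A_\star$. Let $\Pi$ be the orthogonal projector onto the range of $\begin{pmatrix}U_1&BV_1\end{pmatrix}$, which has dimension $r+\rank(Z)$. The matrix $A':=\Pi A_\star\Pi+\omega_0(I-\Pi)$ belongs to $\W_\Omega^n$, and
\[
 \|A'X-B\|_F^2=\|\Pi(A_\star X-B)V_1\|_F^2+\|BV_2\|_F^2\leq\|A_\star X-B\|_F^2 .
\]
So $A'$ is a solution. In an orthonormal eigenbasis of $\Pi$, the diagonal entries of $A_\star$ lie in $\Omega$ and thus have modulus at least $|\omega_0|$. Hence $\|A'\|_F\leq\|A_\star\|_F$, and $A'=A_\star$. This means that $A_\star-\omega_0I=\Pi(A_\star-\omega_0I)\Pi$, which gives the three bounds.
\end{proof}

For the NSPSDP problem $\omega_0=0$. The bound $2r$ of Theorem~\ref{thm:known} thus becomes $r+\rank(Z)$, and it applies to $A_\star$ itself as well.

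\subsection{The size of the solutions}

Let $\Omega$ be unbounded, and let $\beta$ be the spectral norm of $\binom{\hat A_{11}}{Z}$. By Lemma~\ref{lem:red}, every solution has spectral norm at least $\beta$. The next result shows that, among the unbounded sets, only those that contain a line always admit a solution whose norm is bounded in terms of $\beta$ alone.

\begin{thm}\label{thm:norm}
\begin{enumerate}
 \item If $\Omega$ contains a line, some solution satisfies $\|A\|_2\leq2\beta+|\omega_0|$.
 \item Let $\Omega$ be unbounded and line-free, with an operator convex and non-affine profile. There are constants $c_1,c_2,c_3>0$ and $q>1$, depending only on $\Omega$, with the following properties. For all data, some solution satisfies
 \[
  \|A\|_2\leq\big(c_1(1+\beta)\big)^{r+1}.
 \]
 For every $r\geq2$, there are data $X,B\in\C^{(r+1)\times r}$ with $\rank(X)=r$ and $\beta\leq c_2$ for which every solution satisfies
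 \[
  \|A\|_2\geq c_3\,q^r-\varphi(0).
 \]
\end{enumerate}
\end{thm}
\begin{proof}
The first part follows from \eqref{eq:line} with $\omega=\omega_0$. For the upper bound in the second part, Lemma~\ref{lem:pencil} gives $\|L(\pm i)\|_2^2\leq c_0(1+\beta)$, and therefore
\[
 \|L(-i)^{-1}\|_2^2\leq\frac{\|L(-i)\|_2^{2r-2}}{|\det L(-i)|^2}\leq\gamma^{-r}\big(c_0(1+\beta)\big)^{r-1}.
\]
Inserting these estimates in \eqref{eq:sol}, with $\omega=\omega_0$, gives the bound.

For the lower bound, let $N$ be the $r\times r$ matrix with ones on the superdiagonal and zeros elsewhere. Set
\[
 \kappa:=\tau^{-2},\qquad\rho:=\kappa+\tfrac12,\qquad T:=-iN(\rho I-\kappa N)^{-1}.
\]
The matrix $T$ is nilpotent. For real $\lambda$ with $|\lambda|\leq1/\tau$, let
\[
 R_\lambda:=T(I-\lambda T)^{-1}=-iN\big(\rho I-(\kappa-i\lambda)N\big)^{-1}.
\]
Since $|\kappa-i\lambda|\leq\sqrt{\kappa^2+\kappa}<\rho$, the norms $\|R_\lambda\|_2$ are bounded independently of $\lambda$ and $r$. With $a,b,\mu$ as in Lemma~\ref{lem:int}, define $A_{11}$ by
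\[
 H_{A_{11}}=-aI+\int R_\lambda^*R_\lambda\,d\mu(\lambda),\qquad S_{A_{11}}=bI+\int(R_\lambda+R_\lambda^*+\lambda R_\lambda^*R_\lambda)\,d\mu(\lambda).
\]
Using $(I+\lambda R_\lambda)(tI-T)=tI-(1-\lambda t)R_\lambda$ and expanding, we find
\begin{equation}\label{eq:bad}
 F_{A_{11}}(t)=(tI-T)^*\left(\int\frac{(I+\lambda R_\lambda)^*(I+\lambda R_\lambda)}{1-\lambda t}\,d\mu(\lambda)\right)(tI-T).
\end{equation}
Thus $A_{11}\in\W_\Omega^r$. For $|t|<\tau/2$, the middle factor has norm at most a constant $c$ that depends only on $\Omega$. Take $X=\binom{I_r}{0}$ and $B=\binom{A_{11}}{e_1^*}$, where $e_1$ is the first coordinate vector. Then $\beta$ is bounded independently of $r$.

Let $A$ be a solution, and write the last row of $F_A(t)$ as $\begin{pmatrix}g(t)&h(t)\end{pmatrix}$, with $h(t)$ scalar. The row vector $g$ is affine in $t$, and $g(-i)=e_1^*$. The Cauchy--Schwarz inequality for $F_A(t)$, together with \eqref{eq:bad}, gives
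\[
 \|g(t)(tI-T)^{-1}\|^2\leq c\,h(t)\qquad\text{for real $t$ with }0<|t|<\tau/2 .
\]
The rational function $g(t)(tI-T)^{-1}$ is bounded at infinity. Its only possible pole is $0$, and the inequality excludes it. So the function is constant, equal to its value at $-i$, which is
\[
 e_1^*(-iI-T)^{-1}=i\,e_1^*\Big(I+N\big(\rho I-(\kappa+1)N\big)^{-1}\Big).
\]
The last entry of this vector has modulus $\rho^{-1}((\kappa+1)/\rho)^{r-2}$. Let $q:=((\kappa+1)/\rho)^2>1$. Letting $t\to0$, we obtain
\[
 \rho^{-2}q^{r-2}\leq c\,h(0)\leq c\,\big(\|A\|_2+\varphi(0)\big).\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

Table~\ref{tab} applies Theorems~\ref{thm:main} and~\ref{thm:rankone} to several unbounded line-free sets.

\begin{table}[ht!]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
$\Omega$ & $J$ & $\varphi(t)$ & First failure\\ \hline
ray $[0,\infty)$ (PSDP) & $\R$ & $0$ & $1$\\ \hline
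sector $x\geq\tau|y|$ & $(-\tau,\tau)$ & $0$ & $1$\\ \hline
sector $x\geq|y|$ plus the unit disc & $(-1,1)$ & $\sqrt{1+t^2}$ & $2$\\ \hline
$x\geq|y|^p/p$, \ $1<p<2$ & $\R$ & $|t|^{p'}/p'$ & $1$\\ \hline
parabola $x\geq y^2/2$ & $\R$ & $t^2/2$ & none\\ \hline
$x\geq|y|^p/p$, \ $p>2$ & $\R$ & $|t|^{p'}/p'$ & $2$\\ \hline
hyperbola $x\geq\sqrt{1+y^2}$ & $(-1,1)$ & $-\sqrt{1-t^2}$ & none\\ \hline
$x\geq\log\cosh y$ & $(-1,1)$ & $\frac12\sum_\pm(1\pm t)\log(1\pm t)$ & none\\ \hline
\end{tabular}
\caption{The last column is the smallest rank of $X$ for which the infimum of \eqref{prob} can fail to be attained. Here $p'=p/(p-1)$.}
\label{tab}
\end{table}

We make the following observations.
\begin{itemize}
 \item A corner prevents attainment already for rank one, and so does the infinite curvature at the origin when $1<p<2$. In both cases some point of $\Omega$ lies in no disc contained in $\Omega$.

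 \item Rounding the corner of a sector with a circular arc restores attainment only for rank one. Indeed, a smooth $2$-convex function has a non-negative fourth derivative \cite[Theorem 1.2]{HT}, while that of $\sqrt{1+t^2}$ is negative at $0$. Rounding it with a hyperbola restores attainment for every rank, because $1-t^2$ is operator concave and the square root is operator monotone and operator concave. The last row of the table uses the operator convexity of $s\log s$; see \cite[Chapter V]{Bhatia}.

 \item If the recession cone is a ray, then $J=\R$. By Lemma~\ref{lem:int}, the infimum is then always attained if and only if $\Omega$ is bounded by a parabola. For $p>2$ the profile is not $C^2$, so it is not even $2$-convex.

 \item The first failure can occur at any rank. For every $r\geq2$, Hansen and Tomiyama \cite[Corollary 1.5]{HT} constructed an $r$-convex function on $(-1,1)$ that is not $(r+1)$-convex. For the set with this profile, the infimum is attained whenever $\rank(X)\leq r$, but not for some data with $\rank(X)=r+1$.
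\end{itemize}

\section{Conclusion}

We extended the attainment theorem of Gillis and Sicilia \cite{GSi} from the half-plane to the exact class of closed convex sets for which it holds (Theorems~\ref{thm:main} and~\ref{thm:real}). Besides the bounded sets and the sets that contain a line, this class consists of the sets with an operator convex, non-affine profile. For complex data, the order of matrix convexity of the profile decides up to which rank a solution is guaranteed. The low-rank structure of the minimum-norm solution persists for all sets (Theorem~\ref{thm:rank}), while for an unbounded set a norm bound independent of the rank requires a line (Theorem~\ref{thm:norm}). The solution \eqref{eq:sol} is explicit once the pencil of Lemma~\ref{lem:pencil} is known. We have not addressed how to compute this pencil efficiently for a general profile.

\end{document}
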